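# Removing a Sensor Can Reduce the Actuator Needed for Probabilistic Recursive Feasibility by a Factor Approaching 2ν−1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems with Gaussian noise, output feedback and hard input bounds, under the guarantee given by the stochastic model predictive controller of Joa, Bujarbaruah and Borrelli. Conditionally on the measurements read so far, a feasible controller must meet a state chance constraint and remain feasible for one more step with probability at least $1-p$, where $p<1/2$. We ask for the smallest actuator with which any controller can do this over arbitrarily long tasks, when the bounded state constraint set and the Gaussian initial law may be chosen freely.

This size is not monotone in sensor quality. For every $\nu\ge2$ we construct plants with $\nu$ unstable modes on which deleting one of two scalar outputs reduces it by a factor arbitrarily close to $2\nu-1$. Conversely, consider controllable and observable plants with positive definite noise covariances. With $\nu\geq1$ eigenvalues on or outside the unit circle, no weaker linear sensor gains more than $(2\nu-1)\beta(p)$, where $\beta$ depends only on $p$ and tends to $1$ as $p\to0$. With spectral radius one and $d$ distinct eigenvalues on the unit circle, the worst-case factor is exactly $\sqrt d$.

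## I. Introduction

Stochastic model predictive control (SMPC) accepts occasional state constraint violations in return for less cautious behavior. Output feedback versions combine an estimator with constraints tightened according to the error statistics [2], [3], [4]. Gaussian noise makes hard input bounds difficult, since one large sample can exceed what the actuator can correct. Existing remedies omit the state constraints [5] or assume a Schur stable plant with measured state [6].

Joa, Bujarbaruah and Borrelli [1] instead allow feasibility to be lost, with probability at most $p$ per step. They enclose the Kalman filter's correction term in a time-invariant confidence set and apply the shrinking tube of [7]. The design needs an actuator large enough for the tightened constraints to be nonempty. One would expect more measurements to ease this requirement. We show that they can make it harder, and we determine by how much.

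Our contributions are listed below. They hold under Assumption 1, for guarantees that are conditional on the measurements read and available for every task length. The bounded state constraint set and the initial law are free.

- On suitable plants with $\nu$ unstable modes, every controller that reads two given outputs needs almost $2\nu-1$ times the actuator that suffices with the first output alone. As $p\to0$, the SMPC of [1] itself realizes this gain (Theorem 1).
- With $\nu\ge1$ eigenvalues on or outside the unit circle, a weaker sensor gains at most $(2\nu-1)(1+o(1))$ as $p\to0$. The error term is uniform over plants and dimensions (Theorem 2).
- With spectral radius one and $d$ distinct eigenvalues on the unit circle, the worst-case gain is $\sqrt d$ at every $p<1/2$. Jordan blocks are allowed (Theorem 3).

That information can have negative value under chance constraints goes back to Blau [8]. We know of no earlier bounds on this effect for recursive feasibility. Our invariant sets, and the backward iteration that produces them, are the one-step case of those in [9]. The closest impossibility results are those of Trodden, Maestre and Ishii [10] for bounded disturbances. Their bound [10, Thm. 2] tests one eigenvector at a time. Lemma 4 adds up the contributions of all modes, which on our examples is stronger by a factor approaching $2\nu-1$.

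The constant has its origin in the inequality of Boyd and Doyle [11]: a stable filter of order $r$ has peak gain at most $2r+1$ times its $H_\infty$ norm. We borrow the splitting argument behind that inequality, and the widely separated poles that make it tight. Here we must also realize the loss with a pair of sensors, show that no nonlinear controller avoids it, and handle unbounded noise without a dimension-dependent penalty.

*Notation:* The Euclidean norm and unit ball are $|\cdot|$ and $\mathbb B$, and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix of operator norm at most one. The Minkowski sum is $\oplus$, the all-ones vector is $\mathbf 1$, and $[-x,x]$ is the segment between $-x$ and $x$. The symbol $\omega$ denotes a standard Gaussian vector. We write $q(t)=\mathbb P(\mathcal N(0,1)>t)$ and $z(p)=q^{-1}(p)$.

## II. Problem Setup

### A. System Dynamics and Sensors

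Consider
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k, \tag{1}$$
where $x_k\in\mathbb R^{n_x}$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$. The noises and $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ are independent. We call $S=(C,R)$ the *sensor*. Inputs obey $u_k\in s\mathcal U$, and $s>0$ is the *actuator size*.

**Assumption 1.** The pair $(A,B)$ is controllable and $Q\succ0$. Every sensor has $R\succ0$ and $(A,C)$ observable. The set $\mathcal U$ is compact and convex, with the origin in its interior. The risk levels satisfy $p_x\in(0,1)$ and $p\in(0,1/2)$.

This assumption is in force throughout. Let $\nu$ be the number of eigenvalues of $A$ of modulus at least one, counted with algebraic multiplicity.

**Definition 1.** A sensor $S'=(C',R')$ is *weaker* than $S$ if $C'^\top R'^{-1}C'\preccurlyeq C^\top R^{-1}C$.

Deleting outputs or adding independent noise to them gives a weaker sensor.

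### B. Estimator

Let $\mathcal Y_k$ be generated by $y_{0:k}$ and an independent random seed, and let $u_k$ be $\mathcal Y_k$-measurable. We use the following standard facts about the Kalman filter [12]. The conditional mean satisfies
$$\hat x_{k+1}=A\hat x_k+Bu_k+n_k. \tag{2}$$
Given $\mathcal Y_k$, we have $x_k-\hat x_k\sim\mathcal N(0,P_k)$ and $n_k\sim\mathcal N(0,\Phi_k)$, where
$$P_{k+1}=\big((AP_kA^\top+Q)^{-1}+C^\top R^{-1}C\big)^{-1},\qquad \Phi_k=AP_kA^\top+Q-P_{k+1}. \tag{3}$$
From any initial covariance, $P_k$ converges to the unique positive semidefinite fixed point $P$. We write
$$\Phi=APA^\top+Q-P=GG^\top,$$
with $G$ of full column rank. Primes mark the same quantities for $S'$.

If $S'$ is weaker than $S$, monotonicity of (3) gives $P\preccurlyeq P'$. Hence
$$\Phi+ADA^\top\preccurlyeq\Phi'+D\quad\text{for some }D\succcurlyeq0, \tag{4}$$
since $D=P'-P$ gives equality.

### C. Design Specifications

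A *design* of length $T$ consists of $\mathcal Y_k$-measurable inputs $u_k\in s\mathcal U$ and events $\mathcal A_0\supseteq\dots\supseteq\mathcal A_T$, with $\mathcal A_k\in\mathcal Y_k$ and $\mathbb P(\mathcal A_0)>0$. The event $\mathcal A_k$ means that the controller has been feasible up to time $k$. For a state constraint set $\mathcal X$ we require, almost surely:

- **(D1)** $\mathbb P(x_k\in\mathcal X\mid\mathcal Y_k)\ge1-p_x$ on $\mathcal A_k$, for $k\le T$.
- **(D2)** $\mathbb P(\mathcal A_{k+1}\mid\mathcal Y_k)\ge1-p$ on $\mathcal A_k$, for $k<T$.

These are the specifications of [1], with $p=p_f$, in the conditional form that the proofs there establish. A design may be nonlinear, time-varying and randomized, and it may use any estimator.

**Definition 2.** A size $s$ is *sufficient* for $(p,S)$ if there are a Gaussian initial law and a bounded set $\mathcal X$ such that, for every $T$, some design of length $T$ satisfies (D1) and (D2). The infimum of the sufficient sizes is $s^\star(p,S)$.

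Thus $s^\star$ is the part of the actuator requirement that cannot be removed by enlarging $\mathcal X$.

## III. Invariant Sets for the Estimate

### A. Probabilistic Invariance

**Definition 3.** A nonempty compact set $\mathcal K$ is *$p$-invariant* for $(G,s)$ if each $x\in\mathcal K$ has an input $u(x)\in s\mathcal U$ with
$$\mathbb P(Ax+Bu(x)+G\omega\in\mathcal K)\ge1-p.$$

This probability is upper semicontinuous in $(x,u)$, so the admissible pairs form a compact set and $u(\cdot)$ can be chosen Borel.

**Lemma 1.** The following are equivalent.

(a) The size $s$ is sufficient for $(p,S)$.

(b) There is a $p$-invariant set for $(G,s)$.

(c) For $\xi_{t+1}=A\xi_t+Bu_t+G\omega_t$, with independent $\omega_t$ and some deterministic $\xi_0$, there are inputs $u_t\in s\mathcal U$ and decreasing events $\mathcal A_t$, both determined by $\omega_{0:t-1}$, with the following properties. The event $\mathcal A_0$ is certain. On $\mathcal A_t$, we have $\mathbb P(\mathcal A_{t+1}\mid\omega_{0:t-1})\ge1-p$, and $|\xi_t|$ is bounded by a constant independent of $t$.

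When these hold, the set in (b) can be taken convex.

*Proof.* See the Appendix. ∎

**Lemma 2.** Let $Z$ be closed and convex with $\mathbb P(\omega\in Z)\ge1-p$, and let $z=z(p)$. Then $z\mathbb B\subseteq Z$. Moreover, for every contraction $J$ of compatible size and every $\rho\ge z$,
$$\mathbb P\big(J\omega\notin(\rho/z)Z\big)\le e^{-\rho^2/2}.$$

*Proof.* Every half-space containing $Z$ has Gaussian measure at least $1-p$, and so contains $z\mathbb B$. This proves the first claim. By convexity, $(\rho/z)Z\supseteq Z\oplus(\rho-z)\mathbb B$.

The Gaussian isoperimetric inequality [13] states that the $t$-neighborhood of a set of measure at least $1-q(z)$ has measure at least $1-q(z+t)$. Hence $(\rho/z)Z$ has measure at least $1-q(\rho)$. Take an independent $\tilde\omega\sim\mathcal N(0,I-JJ^\top)$. Both $J\omega\pm\tilde\omega$ are standard Gaussian, and $J\omega$ is their midpoint. The failure probability is therefore at most $2q(\rho)\le e^{-\rho^2/2}$. ∎

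### B. Robust Invariance

Let $\mathcal W$ be nonempty and compact. A nonempty bounded set $\mathcal O$ is *invariant* for $(\mathcal W,s)$ if each $x\in\mathcal O$ has an input $u\in s\mathcal U$ with $Ax+Bu+\mathcal W\subseteq\mathcal O$. Its closure is then invariant too. Let $\Gamma(\mathcal W)$ be the infimum of the $s$ for which such a set exists.

The function $\Gamma$ is monotone. Scaling and adding invariant sets shows that it is positively homogeneous and subadditive under $\oplus$. For a convex $p$-invariant set, apply Lemma 2 to $\{\omega:Ax+Bu(x)+G\omega\in\mathcal K\}$. Together with Lemma 1, this gives
$$s^\star(p,S)\ge z(p)\,\Gamma(G\mathbb B). \tag{5}$$

We will move noise from one input matrix to another with the following identity. Suppose that matrices $M_k,\Xi_k$ satisfy
$$G=G'M_0+\Xi_0,\qquad A\Xi_{k-1}=G'M_k+\Xi_k\quad(k\ge1). \tag{6}$$
For any sequence $\omega_t$ that vanishes for $t<0$, put $\zeta_t=\sum_{k\ge0}\Xi_k\omega_{t-1-k}$. Then
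$$A\zeta_t+G\omega_t=\zeta_{t+1}+G'\sum_{k\ge0}M_k\omega_{t-k}. \tag{7}$$

When $A$ is invertible, let $|u|_{\mathcal U}=\min\{t\ge0:\pm u\in t\mathcal U\}$ and define
$$\|x\|_B=\inf\Big\{\sum_{k=0}^L|a_k|_{\mathcal U}\;:\;L\ge0,\ x=\sum_{k=0}^LA^{-k-1}Ba_k\Big\}.$$
By controllability, this is a finite seminorm.

**Lemma 3.** Let $A$ be invertible.

(i) If $G=\sum_{k=0}^LA^{-k}G'M_k$, for any matrices of compatible sizes, then $\Gamma(G\mathbb B)\le\Gamma\big(G'\bigoplus_kM_k\mathbb B\big)$.

(ii) For every $x$, $\Gamma([-x,x])\le\|x\|_B$.

*Proof.* (i) The matrices $\Xi_k=\sum_{j=k+1}^LA^{k-j}G'M_j$ satisfy (6) and vanish for $k\ge L$. By (7), if $\mathcal O$ is invariant for $G'\bigoplus_kM_k\mathbb B$, then $\mathcal O\oplus\bigoplus_k\Xi_k\mathbb B$ is invariant for $G\mathbb B$ with the same inputs.

(ii) Apply (i) with $G=x$, $G'=A^{-1}B$ and $M_k=a_k$. The set $\mathcal V=\bigoplus_k[-a_k,a_k]$ is symmetric and lies in $(\sum_k|a_k|_{\mathcal U})\,\mathcal U$. The set $A^{-1}B\mathcal V$ is invariant for the disturbance set $A^{-1}B\mathcal V$: at the point $A^{-1}Bv$, use $u=-v$. ∎

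### C. A Lower Bound for Real Unstable Modes

**Lemma 4.** Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_\nu)$ with $\lambda_1>\dots>\lambda_\nu>1$, $B=A\mathbf 1$ and $\mathcal U=[-1,1]$. Define linear forms $\ell_j(w)=w^{(j)}_j$ by $w^{(1)}=w$ and
$$w_i^{(j+1)}=\frac{\lambda_i(\lambda_j-1)}{\lambda_j-\lambda_i}\big(w_i^{(j)}-w_j^{(j)}\big),\qquad i>j. \tag{8}$$
If $\mathcal W=-\mathcal W$, then
$$\Gamma(\mathcal W)\ge\sum_{j=1}^\nu\max_{w\in\mathcal W}\ell_j(w).$$

*Proof.* Here subscripts denote coordinates, and the dynamics are $x_i^+=\lambda_i(x_i+u)+w_i$. Let $\mathcal O$ be invariant with inputs $|u(x)|\le s$. Put
$$h=\max_{\mathcal W}w_1,\qquad m=\sup_{x\in\mathcal O}|x_1+u(x)|.$$
Every point of $\mathcal O$ has $|x_1|\le m+s$. Invariance and symmetry of $\mathcal W$ therefore give $\lambda_1m+h\le m+s$, that is,
$$(\lambda_1-1)m\le s-h. \tag{9}$$
In particular $s\ge h$, which settles $\nu=1$.

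For $i\ge2$, define
$$x_i'=\frac{\lambda_i(\lambda_1-1)}{\lambda_1-\lambda_i}(x_i-x_1),\qquad u'=-(\lambda_1-1)(x_1+u).$$
Substitution gives $x_i'^+=\lambda_i(x_i'+u')+w_i^{(2)}$, and (9) gives $|u'|\le s-h$. So the image of $\mathcal O$ is invariant for a system of the same form, with $\nu-1$ modes and actuator size $s-h$. Induction completes the proof. ∎

### D. Corrections Aligned with the Actuator

**Lemma 5.** Suppose that $\mathcal U=[-1,1]$, $A$ is invertible, and $\Phi=\sigma^2bb^\top$ with $b=A^{-1}B$ and $\sigma>0$. Let $s>\sigma z(p/2)$. For every prediction horizon, the SMPC of [1] satisfies (D1) and (D2) for all $T$, with a suitable gain, confidence sets, terminal set, initial law and box $\mathcal X$. It is initially feasible with probability at least $1-p$.

*Proof.* See the Appendix. ∎

## IV. The Gain from Removing One Output

**Theorem 1.** Let $\nu\ge2$, $p\in(0,1/2)$ and $\eta>0$. There is a single-input plant with $\nu$ states, real eigenvalues greater than one and $\mathcal U=[-1,1]$, together with a sensor $S$ with two scalar outputs, such that the following holds. If $S'$ keeps only the first output, then Assumption 1 holds for both sensors, and:

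(i) $s^\star(p,S)\ge(2\nu-1-\eta)\,z(p)$;

(ii) $s^\star(p,S')\le(1+\eta)\,z(p)$;

(iii) with $S'$, the SMPC of [1], set up as in Lemma 5, satisfies (D1) and (D2) for every $s>z(p/2)$.

*Proof.* We use three parameters, chosen in this order: $\theta\in(0,1)$ close to one, then a small $\varepsilon>0$, then a small $\delta>0$.

*Step 1: the plant.* Let $\lambda_i=1+\varepsilon^i$, $A=\operatorname{diag}(\lambda_i)$, $B=A\mathbf 1$ and $g_i=(-1)^i\theta$. Both $(A,B)$ and $(A,g)$ are controllable. The Pick matrix
$$\Pi_{ij}=\frac{1-g_ig_j}{\lambda_i\lambda_j-1}$$
satisfies $A\Pi A-\Pi=\mathbf 1\mathbf 1^\top-gg^\top$. As $\varepsilon\to0$, the matrix with entries $\varepsilon^{(i+j)/2}\Pi_{ij}$ tends to $\frac12(1-\theta^2)I$. Hence $\Pi\succ0$ for small $\varepsilon$.

For small $\delta$, put
$$Q=gg^\top+\delta(A^2-I)\succ0,\qquad P'=\Pi-\delta I\succ0.$$
Then
$$AP'A+Q=P'+\mathbf 1\mathbf 1^\top. \tag{10}$$

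*Step 2: the first output.* Let it measure $c^\top x$, where $c=P'^{-1}\mathbf 1$, with noise variance $R'=1+\mathbf 1^\top c$. The Sherman–Morrison formula and (10) give
$$P'^{-1}=(AP'A+Q)^{-1}+cc^\top/R'. \tag{11}$$
If some $c_i$ were zero, the $i$th diagonal entry of (11) would give $[P'^{-1}]_{ii}\le\lambda_i^{-2}[P'^{-1}]_{ii}$, which is impossible. Thus $(A,c^\top)$ is observable.

By (11), $P'$ is the fixed point of (3), and (10) gives $\Phi'=\mathbf 1\mathbf 1^\top$. Since $\mathbf 1=A^{-1}B$, Lemma 5 proves (iii).

*Step 3: the second output.* Choose $K_0$ with $A+gK_0$ nilpotent, and set $f^\top=-K_0A^{-1}$. Then $(I-gf^\top)A$ is nilpotent. In particular $I-gf^\top$ is singular, so $f^\top g=1$.

Let the second output measure $f^\top x$, with independent noise $v''$ of variance $\delta$. The observer that applies gain $g$ to this output alone has error
$$e_{k+1}=(I-gf^\top)(Ae_k+w_k)-gv''_{k+1}.$$
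Because $(I-gf^\top)g=0$, the driving noise has covariance $O(\delta)$. So does the error after $\nu$ steps. The Kalman filter for $S$ does at least as well. Therefore $P\to0$ and $\Phi\to gg^\top$ as $\delta\to0$.

By (5) and Lemma 4,
$$\liminf_{\delta\to0}s^\star(p,S)\ge z(p)\sum_{j=1}^\nu|\ell_j(g)|. \tag{12}$$
As $\varepsilon\to0$, every coefficient in (8) tends to one. Hence $\ell_1(g)=g_1$ and $\ell_j(g)\to g_j-g_{j-1}$ for $j\ge2$. The sum in (12) tends to $(2\nu-1)\theta$, which proves (i).

*Step 4: proof of (ii).* Put $k_j=\lfloor\varepsilon^{1/2-j}\rfloor$ for $j=1,\dots,\nu$. As $\varepsilon\to0$, the number $\lambda_i^{-k_j}$ tends to $1$ if $i\ge j$ and to $0$ otherwise. The vectors $A^{-k_j}\mathbf 1$ thus converge to a basis. It follows that $\|x\|_B\le C_\nu|x|$ for all small $\varepsilon$, with $C_\nu$ depending only on $\nu$.

Fix $\rho$ with $z(p)<\rho<(1+\eta)z(p)$, and $W\ge\rho$ with $q(\rho)+q(W)\le p$. By Lemma 3, the segment $\mathcal W=W(A-I)[-\mathbf 1,\mathbf 1]$ has a compact invariant set $\mathcal O$ with actuator size $O(\varepsilon)$.

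Consider $x=b\mathbf 1+x'$ with $|b|\le W$ and $x'\in\mathcal O$. Choose $|v|\le\rho$ with $|b+v|\le W-\rho$, and apply $u=v+u'$, where $u'$ is the input assigned to $x'$. Then
$$Ax+Bu+\mathbf 1\omega=(b+v+\omega)\mathbf 1+\big[Ax'+Bu'+(b+v)(A-I)\mathbf 1\big].$$
The bracket lies in $\mathcal O$, and $\mathbb P(|b+v+\omega|>W)\le q(\rho)+q(W)\le p$. So $W[-\mathbf 1,\mathbf 1]\oplus\mathcal O$ is $p$-invariant with size $\rho+O(\varepsilon)$. Lemma 1 gives (ii). ∎

**Remark 1.** A controller that has both outputs can ignore the second and run the design in (iii). It keeps the unconditional bound $\mathbb P(\mathcal A_k)\ge(1-p)^k\,\mathbb P(\mathcal A_0)$. It loses only the guarantee conditional on the ignored output. Deleting an output is therefore a legitimate way to improve the success probability that [1] certifies.

## V. The Limit of the Gain

In this section and the next we discard the stable modes. Choose coordinates with $A=\operatorname{diag}(A_s,A_u)$, where $A_s$ is Schur and $A_u$ has size $\nu$. A $p$-invariant set projects onto one for the second block, and (4) passes to that block. Conversely, both constructions below treat $|\omega|>W$ as a failure, for a fixed $W$. Since the inputs are bounded, the stable block stays in a compact set until failure. In the upper-bound proofs, $A,B,G,G'$ therefore refer to the second block.

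The next lemma bounds a filtered Gaussian sequence at all times before failure, with no dependence on dimension. It uses a statistic of Shiryaev–Roberts type [14].

**Lemma 6.** Let $\|M_k\|_F\le\sigma_k$ for $k\ge1$, where $(\sigma_k)$ is nonincreasing and summable, and let $\rho>0$. There are nonnegative variables $\Psi_t$, determined by $\omega_{0:t-1}$, with $\Psi_0=0$, such that on $\{\Psi_t\le1\}$,
$$\mathbb P(\Psi_{t+1}>1\mid\omega_{0:t-1})\le4e^{-\rho^2/2},\qquad \Big|\sum_{k=1}^tM_k\omega_{t-k}\Big|\le\Big(\rho+\frac{\ln2}{\rho}\Big)\sum_{k\ge1}\sigma_k.$$

*Proof.* Put $\chi_{k,t}=|M_k\omega_t|/\sigma_k$, or zero if $\sigma_k=0$. Then $\chi_{k,t}^2$ is a combination of squared standard normals, with nonnegative weights of sum at most one. Convexity of $x\mapsto\cosh(\rho\sqrt x)$ gives
$$\mathbb Ee^{\rho\chi_{k,t}}\le2\,\mathbb E\cosh(\rho\chi_{k,t})\le2e^{\rho^2/2}.$$

For $j\ge1$, define $\psi_{j,0}=0$ and
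$$\psi_{j,t+1}=e^{\rho\chi_{j,t}-\rho^2}(\psi_{j+1,t}+2^{-j}),\qquad\Psi_t=\sum_{j\ge1}\psi_{j,t}.$$
Then $\mathbb E[\Psi_{t+1}\mid\omega_{0:t-1}]\le2e^{-\rho^2/2}(\Psi_t+1)$, and Markov's inequality gives the first claim.

Unrolling the recursion gives
$$\psi_{1,t}=\sum_{L=1}^t2^{-L}\exp\sum_{k=1}^L(\rho\chi_{k,t-k}-\rho^2).$$
If $\Psi_t\le1$, each term is at most one. Hence $\sum_{k=1}^L\chi_{k,t-k}\le L(\rho+\ln2/\rho)$ for all $L\le t$. Summation by parts against the nonincreasing weights $\sigma_k$ gives the second claim. ∎

**Theorem 2.** Let Assumption 1 hold, let $\nu\ge1$, and let $S'$ be weaker than $S$. Then
$$s^\star(p,S)\le(2\nu-1)\,\beta(p)\,s^\star(p,S'),\qquad \beta(p)=\frac{\sqrt{2\ln(13/p)}}{z(p)}.$$

*Proof. Step 1: a filter of order at most $\nu-1$.* We may take $D$ singular in (4). Indeed, let $v$ be an eigenvector of $A$ with eigenvalue $\lambda$, and let $D_0=\operatorname{Re}(vv^*)\neq0$. Then $AD_0A^\top=|\lambda|^2D_0\succcurlyeq D_0$. So $D-tD_0$ satisfies the inequality in (4) for all $t\ge0$, and we take the largest $t$ that keeps it positive semidefinite.

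Write $D=VV^\top$, where $V$ has $r\le\nu-1$ columns. Douglas's lemma [15] states that $XX^\top\preccurlyeq YY^\top$ implies $X=YO$ for a contraction $O$. Applied to (4), it gives
$$[\,AV\ \ G\,]=[\,V\ \ G'\,]\,O,\qquad O=\begin{bmatrix}F&E\\H&J\end{bmatrix}.$$
Thus (6) holds with
$$M_0=J,\qquad M_k=HF^{k-1}E\ \ (k\ge1),\qquad\Xi_k=VF^kE.$$

*Step 2: its impulse response.* Since $O$ is a contraction,
$$F^\top F+H^\top H\preccurlyeq I_r,\qquad FF^\top+EE^\top\preccurlyeq I_r.$$
Put $a_j=\|HF^j\|_F$ and $b_j=\|F^jE\|_F$. Both sequences are nonincreasing. Telescoping the two inequalities and taking traces gives $\sum_ja_j^2\le r$ and $\sum_jb_j^2\le r$.

Set $\sigma_{2j+1}=a_jb_j$ and $\sigma_{2j+2}=a_{j+1}b_j$ for $j\geq0$. This sequence is nonincreasing and $\|M_k\|_F\le\sigma_k$. By Cauchy–Schwarz,
$$\sum_{k\ge1}\sigma_k\le2r\le2(\nu-1).$$
Also $F^kE\to0$. In finite dimension the convergence is geometric, so $\sum_k\|\Xi_k\|_F<\infty$.

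*Step 3: the controller.* Let $s$ be sufficient for $(p,S')$. Take a convex $p$-invariant set $\mathcal K$ for $(G',s)$, with inputs $u(x)$, and put
$$Z(x)=\{\omega':Ax+Bu(x)+G'\omega'\in\mathcal K\}.$$
With $z=z(p)$, define
$$\rho=\sqrt{2\ln(6/p)},\qquad\bar\rho=\rho+\frac{\ln2}\rho,\qquad\alpha_1=\frac\rho z,\qquad\alpha_2=\frac{2(\nu-1)\bar\rho}{z}.$$
Note that $\rho\ge z$. Choose $W$ with $\mathbb P(|\omega|>W)\le e^{-\rho^2/2}$.

Let $h_t=\sum_{k=1}^tM_k\omega_{t-k}$. From a point of $\mathcal K$, run two copies of the system:
$$x^{(1)}_{t+1}=Ax^{(1)}_t+Bu(x^{(1)}_t)+G'J\omega_t/\alpha_1,$$
$$x^{(2)}_{t+1}=Ax^{(2)}_t+Bu(x^{(2)}_t)+G'h_t/\alpha_2.$$
If $\nu=1$, then $h_t=0$ and we omit the second copy. By (7), the state $\xi_t=\alpha_1x_t^{(1)}+\alpha_2x_t^{(2)}+\zeta_t$ follows the dynamics in Lemma 1(c), with input
$$u_t=\alpha_1u(x_t^{(1)})+\alpha_2u(x_t^{(2)})\in(\alpha_1+\alpha_2)s\,\mathcal U.$$

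Take $\Psi_t$ from Lemma 6, let $\mathcal A_0$ be certain, and set
$$\mathcal A_{t+1}=\mathcal A_t\cap\big\{J\omega_t\in\alpha_1Z(x_t^{(1)}),\ \Psi_{t+1}\le1,\ |\omega_t|\le W\big\}.$$
After a failure, apply zero input.

On $\mathcal A_t$, the first copy lies in $\mathcal K$ by construction. The second stays in $\mathcal K$ because $|h_t|\le\alpha_2z$ by Lemma 6, and $z\mathbb B\subseteq Z(x)$ by Lemma 2. Also $|\zeta_t|\le W\sum_k\|\Xi_k\|_F$. Hence $\xi_t$ is uniformly bounded on $\mathcal A_t$.

By Lemmas 2 and 6, the conditional probability of failure is at most $(1+4+1)e^{-\rho^2/2}=p$. Lemma 1 shows that $(\alpha_1+\alpha_2)s$ is sufficient for $(p,S)$. Finally $\alpha_1+\alpha_2\le(2\nu-1)\bar\rho/z$, and $\rho^2>2\ln12$ gives
$$\bar\rho^2=2\ln(12/p)+(\ln2)^2/\rho^2\le2\ln(13/p).\qquad∎$$

**Corollary 1.** For $\nu\ge2$, let $\kappa(\nu,p)$ be the least constant such that $s^\star(p,S)\le\kappa\,s^\star(p,S')$ whenever Assumption 1 holds, $A$ has $\nu$ eigenvalues of modulus at least one, and $S'$ is weaker than $S$. Then
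$$2\nu-1\le\kappa(\nu,p)\le(2\nu-1)\beta(p).$$
In particular, $\kappa(\nu,p)/(2\nu-1)\to1$ as $p\to0$, uniformly in $\nu$.

*Proof.* Combine Theorems 1 and 2 with $z(p)\sim\sqrt{2\ln(1/p)}$. ∎

For example, $\beta(0.002)<1.46$.

**Remark 2.** The freedom to choose $\mathcal X$ matters. With $\mathcal X$ prescribed, no finite factor holds even for a stable scalar plant. Take $A=a\in(0,1)$, $B=C=Q=1$, $\mathcal U=[-1,1]$, $p_x<1/2$, and $\mathcal X=[-r,r]$ with $r=2z(p_x/2)/\sqrt{1-a^2}$.

For $R=1$ we have $P\le1$, so $\Phi\ge a^2$. Since (D1) forces $|\hat x_k|\le r$, the proof of Lemma 1 gives a $p$-invariant interval inside $\mathcal X$. Lemma 2 then yields $s\ge az(p)-(1-a)r$, which tends to $z(p)$ as $a\to1$.

For fixed $a$ and $R\to\infty$, we have $P\le1/(1-a^2)$ and $\Phi\to0$. Zero input with the feasible set $|\hat x|\le r/2$ then satisfies (D1) and (D2).

## VI. Plants with Spectral Radius One

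**Theorem 3.** Let Assumption 1 hold. Suppose that $A$ has spectral radius one and $d$ distinct eigenvalues on the unit circle. For any two sensors,
$$s^\star(p,S)\le\sqrt d\;s^\star(p,S').$$
For every $d\geq1$ there is such a plant, with $S'$ a subset of the outputs of $S$, for which
$$s^\star(p,S)=d\,z(p),\qquad s^\star(p,S')=\sqrt d\,z(p)$$
at every $p<1/2$. On this plant, the SMPC of [1] with $S'$, set up as in Lemma 5, works for every $s>\sqrt d\,z(p/2)$.

*Proof.* After the stable modes are discarded, all eigenvalues have modulus one. Let the rows of $\Lambda$ be a maximal independent family of complex left eigenvectors of $A$. Put $|x|_0=|\Lambda x|$, and write $|x|_0^2=x^\top Yx$ with $Y$ real and symmetric. Let $\mathcal L=\ker Y$. Note that $|Ax|_0=|x|_0$.

*Step 1: disturbances in $\mathcal L$ cost nothing.* We claim that there is a constant $c$ such that, for every compact $\mathcal W$,
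$$\Gamma(\mathcal W)\le c\max_{x\in\mathcal W}|x|_0. \tag{13}$$

Let $x\in\mathcal L$. By Hahn–Banach, there is a row vector $a$ with $ax=\|x\|_B$ and $|ay|\le\|y\|_B$ for all $y$. The definition of the seminorm gives $\|A^{-k}y\|_B\le\|y\|_B$, so $aA^{-k}$ is bounded over $k\ge0$. By the Jordan form, $a$ is then a combination of left eigenvectors. Thus $\|x\|_B=ax=0$.

Now enclose $\mathcal W$ in a sum of segments along fixed bases of $\mathcal L$ and $\mathcal L^\perp$. The segments in $\mathcal L^\perp$ can be taken of length $O(\max_{\mathcal W}|x|_0)$. Lemma 3(ii) and subadditivity give (13).

*Step 2: equality holds in (5).* Fix $\rho>z(p)$ and $W$ with $q(\rho)+\mathbb P(|\omega|>W)\le p$. Let
$$\mathcal E_L=\{b\in\mathcal L^\perp:|b|_0\le L\}.$$
For $b\in\mathcal E_L$, choose a unit vector $a$ such that $G^\top YAb$ is a nonnegative multiple of $a$. With probability at least $1-p$, we have $a^\top\omega\le\rho$ and $|\omega|\le W$. On this event, the vector $y=Ab+G(\omega-\rho a)$ satisfies
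$$|y|_0^2\le L^2+c_0^2,$$
because the cross term is nonpositive. Here $c_0$ does not depend on $L$.

Project $y$ onto $\mathcal L^\perp$, and scale the result down if necessary, to obtain $b^+\in\mathcal E_L$ with $|y-b^+|_0\le c_0^2/(2L)$. Let $\mathcal W_L$ be the closure of the bounded set of all such residuals $y-b^+$. By (13), $\Gamma(\mathcal W_L)=O(1/L)$.

Take compact invariant sets $\mathcal O_1$ for $\rho G\mathbb B$ and $\mathcal O_2$ for $\mathcal W_L$. The identity
$$Ab+G\omega=\rho Ga+b^++(y-b^+)$$
shows that $\mathcal O_1\oplus\mathcal E_L\oplus\mathcal O_2$ is $p$-invariant, with the sum of the two actuator sizes. Letting $L\to\infty$ and then $\rho\downarrow z(p)$ gives, for every sensor,
$$s^\star(p,S)=z(p)\,\Gamma(G\mathbb B). \tag{14}$$

*Step 3: comparing two sensors.* If $\ell A=\lambda\ell$, then $|\lambda|=1$ gives $\ell\Phi\ell^*=\ell Q\ell^*=\ell\Phi'\ell^*$. So $\ell G'\mapsto\ell G$ is a well-defined isometry as $\ell$ ranges over the left eigenspace of $\lambda$. Extend it by zero on the orthogonal complement. This gives complex contractions $T_\lambda$ with $\ell G=\ell G'T_\lambda$ and $T_{\bar\lambda}=\overline{T_\lambda}$.

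For an integer $L$, define the real matrices
$$M_k=\frac1L\sum_\mu\mu^kT_\mu,\qquad G_L=\sum_{k=0}^{L-1}A^{-k}G'M_k,$$
where $\mu$ ranges over the $d$ distinct eigenvalues. For $\mu\ne\lambda$ we have $L^{-1}\sum_{k<L}(\mu/\lambda)^k=O(1/L)$. Hence $\Lambda(G-G_L)\to0$, and (13) gives $\Gamma((G-G_L)\mathbb B)\to0$.

The same estimate and Cauchy–Schwarz give, uniformly over unit vectors $a$,
$$\sum_{k<L}|a^\top M_k|\le\Big(\frac1L\sum_{k<L}\Big|\sum_\mu\mu^ka^\top T_\mu\Big|^2\Big)^{1/2}\le\sqrt{d+O(1/L)}.$$
The left side is the support function of $\bigoplus_{k<L}M_k\mathbb B$. By Lemma 3(i),
$$\Gamma(G_L\mathbb B)\le\sqrt{d+O(1/L)}\;\Gamma(G'\mathbb B).$$
Use subadditivity, let $L\to\infty$, and apply (14). This proves the inequality.

*Step 4: sharpness.* Let $A$ be the cyclic shift on $\mathbb R^d$, and let $e_1$ be the first coordinate vector. Take $B=Ae_1$, $Q=I$, $\mathcal U=[-1,1]$, $S=(I,I)$ and $S'=(e_1^\top,1)$. This is a carousel of $d$ random walks that pass one actuator in turn.

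For $S$, recursion (3) preserves multiples of $I$, so $\Phi=I$. Under the disturbance $w_t=A^{t+1}e_1\in\mathbb B$, the quantity $(A^te_1)^\top x_t$ changes at each step by $1+(A^te_1)^\top e_1u_t$. It grows by at least $d-s$ in every $d$ steps. Thus $\Gamma(\mathbb B)\ge d$.

For $S'$, recursion (3) preserves diagonal matrices, and the measurement changes only the first entry. Since $\operatorname{tr}\Phi'=\operatorname{tr}Q=d$, we get $\Phi'=d\,e_1e_1^\top$. Lemma 3(ii) gives $\Gamma(G'\mathbb B)\le\sqrt d$. Therefore
$$d\,z(p)\le s^\star(p,S)\le\sqrt d\;s^\star(p,S')\le d\,z(p),$$
and equality holds throughout. The last claim is Lemma 5 with $\sigma=\sqrt d$. ∎

**Remark 3.** For a chain of integrators, $d=1$, so $s^\star$ does not depend on the sensor. This covers the double integrator simulated in [1].

## VII. Numerical Examples

The following values come from the formulas above and involve no simulation.

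Steps 1–3 of the proof of Theorem 1, up to (12), need only $\lambda_1>\dots>\lambda_\nu>1$ and $\Pi\succ0$. Take $\lambda=(2,\,1.01)$ and $\theta=3/4$. Then
$$\Pi\approx\begin{bmatrix}0.1458&1.5319\\1.5319&21.766\end{bmatrix}\succ0,\qquad|\ell_1(g)|+|\ell_2(g)|=\frac34+\frac32\cdot\frac{1.01}{0.99}>2.28.$$
With $|u_k|\le5$ and small $\delta$, reading both outputs forces $z(p)\le5/2.28$. With the first output alone, the SMPC of [1] attains every $p>2q(5)$.

For the carousel with $d=16$ and $|u_k|\le20$, reading all outputs forces $z(p)\le1.25$. With one output, the SMPC again attains every $p>2q(5)$.

**Table I. Per-step infeasibility guarantees valid for all task lengths**

| Plant | All outputs, any controller | One output, SMPC of [1] |
|---|---|---|
| Two unstable modes, $s=5$ | $p>0.014$ | $p=6\times10^{-7}$ |
| Carousel, $d=16$, $s=20$ | $p>0.105$ | $p=6\times10^{-7}$ |

For a 50-step task, the resulting success bound $(1-p)^{49}$ is below $0.51$ and $0.005$, respectively, with all outputs. With one output it exceeds $0.99997$ in both cases.

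## VIII. Conclusions

We measured how much a one-step conditional feasibility guarantee can be improved by discarding information, when the bounded state constraint set and the initial law are free. In terms of actuator size, the largest gain lies between $2\nu-1$ and $(2\nu-1)\beta(p)$, so it tends to $2\nu-1$ as $p\to0$. For spectral radius one it is exactly $\sqrt d$. Whether the factor $\beta(p)$ can be removed at fixed $p$ remains open.

## References

[1] E. Joa, M. Bujarbaruah, and F. Borrelli, "Output feedback stochastic MPC with hard input constraints," arXiv:2302.10498, 2023.

[2] M. Cannon, Q. Cheng, B. Kouvaritakis, and S. V. Raković, "Stochastic tube MPC with state estimation," *Automatica*, vol. 48, 2012.

[3] M. Farina, L. Giulioni, L. Magni, and R. Scattolini, "An approach to output-feedback MPC of stochastic linear discrete-time systems," *Automatica*, vol. 55, 2015.

[4] S. Muntwiler, K. P. Wabersich, R. Miklos, and M. N. Zeilinger, "LQG for constrained linear systems: Indirect feedback stochastic MPC with Kalman filtering," arXiv:2212.00351, 2022.

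[5] P. Hokayem, E. Cinquemani, D. Chatterjee, F. Ramponi, and J. Lygeros, "Stochastic receding horizon control with output feedback and bounded controls," *Automatica*, vol. 48, 2012.

[6] C. Karam, M. Tacchi-Bénard, and M. Fiacchini, "A stochastic tube-based MPC framework with hard input constraints," arXiv:2602.19867, 2026.

[7] L. Chisci, J. A. Rossiter, and G. Zappa, "Systems with persistent disturbances: Predictive control with restricted constraints," *Automatica*, vol. 37, 2001.

[8] R. A. Blau, "Stochastic programming and decision analysis: An apparent dilemma," *Management Science*, vol. 21, 1974.

[9] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," arXiv:1905.04117, 2019.

[10] P. Trodden, J. M. Maestre, and H. Ishii, "On the limits of robust control under adversarial disturbances," arXiv:2507.03630, 2025.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems & Control Letters*, vol. 9, 1987.

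[12] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[13] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, vol. 30, 1975.

[14] S. W. Roberts, "A comparison of some control chart procedures," *Technometrics*, vol. 8, 1966.

[15] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

## Appendix

### A. Proof of Lemma 1

*(b) implies (c).* Start in $\mathcal K$, use $u(\cdot)$ until the first exit, and let $\mathcal A_t$ be the event that no exit has occurred by time $t$.

*(c) implies (a).* Take $\mu_0=A\xi_0+Bu_0$ and $\Sigma_0=APA^\top+Q$, so that the filter is stationary. The vectors $\hat x_0-\mu_0,n_0,n_1,\dots$ can be written as $G\omega_0,G\omega_1,\dots$, where $\omega_k$ is $\mathcal Y_k$-measurable and independent of the earlier measurements. Running the strategy with its time index shifted by one gives $\hat x_k=\xi_{k+1}$ and (D2). For (D1), let $\mathcal X$ be a box containing the bounded range of $\xi_t$ plus a $(1-p_x)$-confidence box for $\mathcal N(0,P)$.

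*(a) implies (b), with a convex set.* Suppose that $\mathcal X\subseteq r\mathbb B$. On $\mathcal A_k$, (D1) and Markov's inequality give
$$|\hat x_k|\le r+\sqrt{\operatorname{tr}P_k/(1-p_x)}.$$
So on $\mathcal A_k$ the estimate lies in a closed ball $\mathcal B$ that depends on neither $k$ nor $T$.

For a compact convex set $\mathcal C$ and $\Sigma\succcurlyeq0$, define
$$\operatorname{Pre}_\Sigma(\mathcal C)=\big\{x\in\mathcal B:\exists u\in s\mathcal U,\ \mathbb P(Ax+Bu+\Sigma^{1/2}\omega\in\mathcal C)\ge1-p\big\}.$$
The probability is upper semicontinuous in $(x,u)$ by Fatou's lemma. It is log-concave, because marginals of log-concave functions are log-concave [16]. Hence $\operatorname{Pre}_\Sigma(\mathcal C)$ is compact and convex.

Set $\mathcal C_0^T=\mathcal K_0=\mathcal B$ and
$$\mathcal C_{j+1}^T=\operatorname{Pre}_{\Phi_{T-1-j}}(\mathcal C_j^T),\qquad\mathcal K_{j+1}=\operatorname{Pre}_\Phi(\mathcal K_j).$$
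By (2), (D2) and induction on $j$, we have $\hat x_{T-j}\in\mathcal C_j^T$ almost surely on $\mathcal A_{T-j}$. This event has positive probability, so $\mathcal C_j^T$ is nonempty for $j\le T$.

We claim that every limit point of a sequence $x^T\in\mathcal C_j^T$, as $T\to\infty$, belongs to $\mathcal K_j$. This is clear for $j=0$. For the inductive step, take $x^T\in\mathcal C_{j+1}^T$ with inputs $u^T$, and a subsequence along which $(x^T,u^T)\to(x,u)$. With probability at least $1-p$, the inclusion
$$Ax^T+Bu^T+\Phi_{T-1-j}^{1/2}\,\omega\in\mathcal C_j^T$$
holds infinitely often along that subsequence. For such $\omega$, the induction hypothesis gives $Ax+Bu+\Phi^{1/2}\omega\in\mathcal K_j$. Thus $x\in\mathcal K_{j+1}$.

The sets $\mathcal K_j$ are therefore nonempty, compact, convex and decreasing. Their intersection $\mathcal K$ is nonempty, compact and convex. For $x\in\mathcal K$, take inputs $u^j$ that send $x$ into $\mathcal K_j$ with probability at least $1-p$. The same subsequence argument shows that a limit point of $(u^j)$ sends $x$ into $\mathcal K$ with probability at least $1-p$. ∎

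### B. Proof of Lemma 5

The controller of [1] uses a gain $K$ with $A_{\rm cl}=A+BK$ Schur. It uses confidence polytopes $\mathcal E^e$ for the estimation error and $\mathcal E^n$ for $n_k$, of levels $1-p_x$ and $1-p$. It also uses a set $\mathcal Z$ with
$$A_{\rm cl}\mathcal Z\oplus\mathcal E^n\subseteq\mathcal Z,\qquad K\mathcal Z\subseteq s\mathcal U,\qquad\mathcal Z\oplus\mathcal E^e\subseteq\mathcal X. \tag{15}$$
At prediction step $i$ the constraints are tightened by the tube $\bigoplus_{j<i}A_{\rm cl}^j\mathcal E^n$, and $\mathcal Z$ is the terminal set before tightening. The proofs of [1, Thm. 1 and Cor. 1] show that feasibility at time $k$ implies $\hat x_k+\mathcal E^e\subseteq\mathcal X$, and that it persists whenever $n_k\in\mathcal E^n$. This gives (D1) and (D2). It remains to arrange (15) and initial feasibility.

Take $\mu_0=0$ and $\Sigma_0=APA^\top+Q$, so that the filter is stationary. Choose $K$ with $A_{\rm cl}=A(I+bK)$ nilpotent. Then $\det(I+bK)=0$, so $Kb=-1$ and $A_{\rm cl}b=0$.

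Fix $\rho$ with $z(p/2)<\rho<s/\sigma$. As in [1, Lemma 4], let $\mathcal E^n$ be a principal-axis box for the covariance bound $\Phi+\tau I$, where $\tau>0$. Give each of the two facets normal to $b$ the risk $q(\rho)$, and share the remaining risk $p-2q(\rho)>0$ among any other facets. As $\tau\to0$, this box converges to $\sigma\rho[-b,b]$.

The set $\mathcal Z=\bigoplus_{j<n_x}A_{\rm cl}^j\mathcal E^n$ satisfies the first inclusion in (15). Since $K\mathcal Z\to[-\sigma\rho,\sigma\rho]$, the second holds for small $\tau$. The third holds for a large enough box $\mathcal X$.

Finally, $\hat x_0\sim\mathcal N(0,\Phi)$ lies in $\mathcal E^n$ with probability at least $1-p$. In that case
$$A_{\rm cl}^i\hat x_0+\bigoplus_{j<i}A_{\rm cl}^j\mathcal E^n\subseteq\mathcal Z\quad\text{for every }i,$$
so the nominal inputs $KA_{\rm cl}^i\hat x_0$ are feasible for any prediction horizon. ∎
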